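# The Maximum Angular-Metric Traveling Salesman Problem in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum angular-metric traveling salesman problem (MaxAngle TSP) asks for a tour through $n$ given points whose inner angles have the smallest possible sum. For points in the plane, Aichholzer et al. proved that the optimal sum is $\pi$ for odd $n$ and at most $2\pi$ for even $n$. We ask what remains of these bounds, which do not depend on $n$, for points in $\mathbb{R}^d$.

We first show that every set of $n\ge 3$ points in $\mathbb{R}^d$, $d\ge2$, has a tour in which the $(d-1)$-th powers of the inner angles sum to at most $4000^d$. The tour can be constructed with polynomially many real arithmetic operations, and no smaller exponent gives a bound independent of $n$.

Next, we determine the worst-case optimal sum of the inner angles. It is $n^{(d-2)/(d-1)}$ up to constant factors that depend on neither $n$ nor $d$, and so it is $\Theta(\sqrt n)$ in three-space. For fixed $d\ge3$, independent random points with a bounded density of bounded support have an optimal sum of the same order with high probability.

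Finally, if $n$ is even and $n\ge 102^{2d+1}$, all inner angles can be made acute while their $(d-1)$-th powers sum to at most $24000^d$. Thus the acute tours conjectured by Fekete and Woeginger, and found by Biniaz in the plane, exist for all sufficiently large even point sets in every dimension.

**Keywords:** Traveling Salesman Problem, Inner Angle, Acute Tour, Bipartite Matching

**MSC2020:** 90C27, 52C35, 68U05

## 1 Introduction

In the *Angular-Metric Traveling Salesman Problem* of Aggarwal et al. [1], a tour pays for its changes of direction instead of its length. Aichholzer et al. [2] introduced the maximization version, in which the tour should turn as much as possible. They discovered that every planar point set has a tour which reverses its direction almost perfectly at almost every vertex. The total deviation from perfect reversals is at most $2\pi$, however many points there are.

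The problem makes sense in every dimension, but the construction in [2] does not. It rotates a line through half a turn, and in doing so the line sweeps the whole plane. A line moving along a smooth path in space sweeps only a surface. In this paper we determine how close to perfect reversals a tour in $\mathbb{R}^d$ can be guaranteed to come.

### 1.1 Formal problem definition and related literature

Let $P\subset\mathbb{R}^d$, $d\ge2$, be a set of $n\ge3$ points. No general position is assumed. Throughout we write
$$k:=d-1 .$$
A *tour* $T$ is a cyclic ordering of $P$. For distinct points $p,q,r$, the *inner angle* $\widehat\alpha_{pqr}\in[0,\pi]$ is the angle between $p-q$ and $r-q$, and the *turning angle* is $\pi-\widehat\alpha_{pqr}$. If $p$ and $r$ are the neighbors of $q$ in $T$, we put $\widehat\alpha^T_q:=\widehat\alpha_{pqr}$. We consider the two sums
$$\widehat f(P,T):=\sum_{q\in P}\widehat\alpha_q^T,\qquad g(T):=\sum_{q\in P}\big(\widehat\alpha_q^T\big)^{k}. \tag{1}$$
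The *MaxAngle TSP* asks for a tour with the largest total turning angle or, equivalently, with the smallest *reverse objective value* $\widehat f(P,T)$.

The two sums in (1) agree for $d=2$. In general, $g(T)$ can be viewed as a total solid angle, because a circular cone with opening angle $\alpha$ has solid angle of order $\alpha^k$. We define $g$ for a path by summing over its inner vertices. A tour or path is *acute* if all its inner angles are strictly smaller than $\pi/2$.

For $d=2$ the optimal reverse objective value is $\pi$ if $n$ is odd and at most $2\pi$ if $n$ is even [2, Theorem 5 and Lemma 6]. These tours have recently been used in a fast heuristic for maximum matchings [15]. The first of the two results in fact characterizes planar sets.

**Proposition 1.** *Let $n$ be odd. Then $\widehat f(P,T)\ge\pi$ for every tour $T$, and some tour attains equality if and only if $P$ is contained in a plane.*

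*Proof.* Let $T=(p_1,\dots,p_n)$, with $p_0=p_n$ and $p_{n+1}=p_1$, and put $v_i:=(-1)^i(p_{i+1}-p_i)/\|p_{i+1}-p_i\|$. The angle between $v_{i-1}$ and $v_i$ is the inner angle at $p_i$, and $v_n=-v_0$. So $\widehat f(P,T)$ is the length of a spherical path between antipodal points, and it is at least $\pi$. In case of equality the path is half of a great circle, and all edges of $T$ are parallel to one plane. The converse is [2, Theorem 5]. □

The largest inner angle of a tour has been studied for longer than their sum. Fekete and Woeginger [10] conjectured that every sufficiently large planar set of even cardinality has a tour with no inner angle above $\pi/2$. Dumitrescu, Pach and Tóth [9] obtained $2\pi/3$ in place of $\pi/2$. They also showed that arbitrarily small angles suffice for large even sets chosen uniformly at random in a planar region. Biniaz [5] proved the conjecture. We are not aware of earlier results in dimension $d\ge3$ on acute tours or on the MaxAngle TSP.

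There is a counterpart of $g$ for edge lengths. Bollobás and Meir [6] showed that every finite subset of $[0,1]^k$ has a tour in which the $k$-th powers of the edge lengths have a sum bounded in terms of $k$ alone. Their constant was improved in [4, 11].

### 1.2 Our contribution

Our main result, proved in Section 2, is that every instance has a tour with $g(T)\le4000^d$. So the planar phenomenon persists in all dimensions once angles are replaced by solid angles. For an absolute constant $C$, this tour has $\widehat f(P,T)\le Cn^{1-1/k}$, and for every $\varepsilon>0$ at most $(C/\varepsilon)^k$ of its inner angles are $\varepsilon$ or larger.

Two difficulties have to be overcome. Angles do not depend on scale, so an instance may have relevant structure on arbitrarily many scales. We deal with this by splitting it into a bounded number of separated pairs of sets. Moreover, even for two distant unit cubes with equally many points, alternating between short Euclidean tours of the two cubes only gives the bound $O(n^{1-1/d})$. We gain one dimension by following a *shortest* bipartite matching, whose edges are controlled by the points where they cross a sphere.

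Section 3 contains matching lower bounds. For all $n\ge3$ and $d\ge2$ there are instances with optimal reverse objective value at least $\frac12n^{1-1/k}$. For fixed $d\ge3$ the same order holds with high probability for random points with a bounded density of bounded support.

In Section 4 we treat even $n\ge102^{2d+1}$ and construct an acute tour with $g(T)\le 24000^d$. This extends the existence of acute tours [5] to every dimension, with a larger threshold for $n$. For $d=2$ it gives a single tour that is acute and has a bounded angle sum. We have not tried to optimize any of the constants.

Section 5 closes the paper with some open questions.

## 2 Upper bound

We call $(A,B)$ a *separated pair of size* $m\ge1$ if $|A|=|B|=m$ and there are a point $c\in\mathbb{R}^d$ and a radius $\rho>0$ with
$$\|a-c\|\le\rho\quad(a\in A),\qquad \|b-c\|\ge3\rho\quad(b\in B). \tag{2}$$
This is a balanced version of the semi-separated pairs of [16]. The set $B$ may surround $A$ and may have arbitrarily large diameter. We refer to $A$ and $B$ as the *sides* of the pair. A path is *alternating* if each of its edges joins the two sides. Nonempty subsets of $A$ and $B$ of equal size again form a separated pair.

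### 2.1 Partition into separated pairs

We use the standard volume bound: a subset of a ball of radius $R$ in $\mathbb{R}^d$ with pairwise distances greater than $\delta$ has at most
$$(1+2R/\delta)^d \tag{3}$$
elements. We also use Dirac's theorem [8], which states that a graph on $n\ge3$ vertices with minimum degree at least $n/2$ is Hamiltonian. Arkin et al. [3] applied it in a similar way to find tours without short edges.

**Lemma 2.** *If $n$ is even, then $P$ can be partitioned into at most $17^d$ separated pairs. If $n$ is odd, the same holds after removing one suitable point.*

*Proof.* Among all closed balls that are centered at a point of $P$ and contain more than $n/2$ points of $P$, take a smallest one. Its radius is positive, so we may assume that it is the unit ball around the origin. By minimality, the open unit ball around any $p\in P$ contains at most $n/2$ points of $P$.

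Define a graph on $P$ by joining $p$ and $q$ if
$$\|p-q\|\ge1\quad\text{and}\quad\min\{\|p\|,\|q\|\}\le2 .$$
A point $p$ with $\|p\|\le2$ is adjacent to all points outside the open unit ball around $p$. A point $p$ with $\|p\|>2$ is adjacent to all points in the closed unit ball around the origin. Hence the minimum degree is at least $n/2$. By Dirac's theorem the graph contains a matching with $\lfloor n/2\rfloor$ edges. Write each of them as $ab$ with $\|a\|\le2$.

Let $Z$ be a maximal subset of $\{p\in P:\|p\|\le2\}$ with pairwise distances greater than $1/4$. By (3), $|Z|\le17^d$. Assign each matching edge $ab$ to a point $c\in Z$ with $\|a-c\|\le1/4$. Then $\|b-c\|\ge3/4$. So the ends of the edges assigned to $c$, if there are any, satisfy (2) with $\rho=1/4$. □

### 2.2 Alternating paths in a separated pair

We now discard the matching from the preceding proof and choose a new one inside each pair. Inequality (4) below is a discrete form of a known fact about Monge's transport problem: the directions of transport rays vary Lipschitz continuously away from their ends (see [7]).

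**Lemma 3.** *Let $(A,B)$ be a separated pair with $c=0$ and $\rho=1$. Let $a_1b_1,\dots,a_mb_m$ be a perfect matching between $A$ and $B$ of minimum total Euclidean length, and let $x_i$ be a point of the segment $a_ib_i$ with $\|x_i\|=2$. Then for $i\ne j$ both inner angles of the path $(a_i,b_i,a_j,b_j)$ are at most $\pi\|x_i-x_j\|$.*

*Proof.* Let $u_i$ be the unit vector in the direction of $b_i-a_i$. By (2),
$$a_i=x_i-s_iu_i,\qquad b_i=x_i+t_iu_i\qquad\text{with } s_i,t_i\ge1 .$$
Put $z:=x_i-x_j$ and $v:=u_i+u_j$. Then
$$\begin{aligned}
b_i-a_j&=(v+z)+(t_i-1)u_i+(s_j-1)u_j,\\
b_j-a_i&=(v-z)+(t_j-1)u_j+(s_i-1)u_i .
\end{aligned}$$
Exchanging $b_i$ and $b_j$ does not shorten the matching, so the lengths of these two vectors sum to at least $s_i+t_i+s_j+t_j$. The triangle inequality and the parallelogram law give
$$4\le\|v+z\|+\|v-z\|\le2\sqrt{\|v\|^2+\|z\|^2}.$$
Since $\|v\|^2=4-\|u_i-u_j\|^2$, it follows that
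$$\|u_i-u_j\|\le\|z\|. \tag{4}$$

Now consider the nonzero vector
$$w:=\frac{b_i-a_j}{t_i+s_j}=\frac{z+t_iu_i+s_ju_j}{t_i+s_j}.$$
From (4) we obtain
$$\|w-u_i\|\le\frac{1+s_j}{t_i+s_j}\|z\|\le\|z\|,\qquad
\|w-u_j\|\le\frac{1+t_i}{t_i+s_j}\|z\|\le\|z\| .$$
The inner angle at $b_i$ is the angle between $w$ and $u_i$, and the inner angle at $a_j$ is the angle between $w$ and $u_j$. If $\|z\|<1$, both are at most $\arcsin\|z\|\le\pi\|z\|$. If $\|z\|\ge1$, the claim is trivial. □

It remains to order the points $x_i$, which lie on a sphere of dimension $k$. For this we use the argument of Bollobás and Meir [6], applied to a ball instead of a cube.

**Lemma 4.** *Any $m$ points in the unit ball of $\mathbb{R}^k$, not necessarily distinct, can be ordered as $y_1,\dots,y_m$ such that*
$$\sum_{i=1}^{m-1}\|y_i-y_{i+1}\|^k\le\tfrac23\,18^k .$$

*Proof.* Equal points can be listed consecutively, so assume that the points are distinct. The case $m\le2$ is trivial. For $m\ge3$ let $F$ be a Euclidean minimum spanning tree, and write $|e|$ for the length of an edge. We use two known facts, which are also stated in [4, Lemmas 2.1 and 2.2].

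- The open balls of radius $|e|/4$ around the midpoints of the edges $e\in F$ are pairwise disjoint [6].
- The vertices of $F$ have a cyclic order in which consecutive vertices are joined by tree paths with at most three edges, and every tree edge lies on exactly two of these paths. This order can be found in linear time [6, 13].

The balls in the first fact lie in a ball of radius $3/2$, so comparing volumes gives $\sum_{e\in F}|e|^k\le6^k$. For the order in the second fact, convexity of $t\mapsto t^k$ bounds the required sum by $2\cdot3^{k-1}\cdot6^k$. □

**Lemma 5.** *Every separated pair $(A,B)$ has an alternating path $W$ through all points of $A\cup B$ with $g(W)\le3\cdot227^k$.*

*Proof.* Normalize the pair and choose $a_i,b_i,x_i$ as in Lemma 3. The inverse stereographic projections
$$\varphi_\pm(y):=\frac{2}{1+\|y\|^2}\big(2y,\ \pm(1-\|y\|^2)\big)$$
map the unit ball of $\mathbb{R}^k$ onto the two closed hemispheres of the sphere of radius $2$. Each of them satisfies
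$$\|\varphi_\pm(y)-\varphi_\pm(y')\|=\frac{4\|y-y'\|}{\sqrt{(1+\|y\|^2)(1+\|y'\|^2)}}\le4\|y-y'\| .$$
Assign each $x_i$ to a hemisphere containing it. In each hemisphere, order the points by applying Lemma 4 to their preimages. The $k$-th powers of the consecutive distances in each list then sum to at most $\frac23\,72^k$.

Concatenate the two lists, renumber accordingly, and let $W:=(a_1,b_1,a_2,b_2,\dots,a_m,b_m)$. Each step from $i$ to $i+1$ accounts for two inner angles. We bound them by Lemma 3, except at the step between the two lists, where we use the bound $\pi$. This yields
$$g(W)\le\tfrac83(72\pi)^k+2\pi^k\le3\cdot227^k .\qquad\square$$

### 2.3 The tour

The construction is summarized in Algorithm 1. We count operations on real numbers, including square roots and comparisons, at unit cost.

> **Require:** a set $P\subset\mathbb{R}^d$ of $n\ge3$ points
> **Ensure:** a tour $T$ with $g(T)\le4000^d$
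>
> 1. partition $P$, up to one point, into separated pairs (Lemma 2);
> 2. in each pair, compute a shortest perfect matching between the sides;
> 3. in each pair, order the matching edges by their crossing points with the middle sphere and link them into an alternating path (Lemma 5);
> 4. **return** any cyclic concatenation of these paths and the remaining point, if there is one.

*Algorithm 1: Construction of a tour with small inner angles.*

**Theorem 6.** *Every set of $n\ge3$ points in $\mathbb{R}^d$, $d\ge2$, has a tour $T$ with*
$$\sum_{q\in P}\big(\widehat\alpha^T_q\big)^{d-1}\le4000^d .$$
*Such a tour can be constructed with $O(n^3+dn^2)$ operations.*

*Proof.* Take the tour of Algorithm 1. Lemma 5 covers all its inner angles except those at the ends of the paths and at the remaining point. Hence
$$g(T)\le17^d\big(3\cdot227^k+2\pi^k\big)+\pi^k\le(17\cdot227)^d\le4000^d .$$
All distances, crossing points, projections and spanning trees, as well as a greedy choice of $Z$, take $O(dn^2)$ operations. The smallest ball and the matching in Lemma 2, and all the shortest bipartite matchings, take a further $O(n^3)$ operations by standard methods. □

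**Corollary 7.** *Let $C:=4000^2$. The tour of Theorem 6 satisfies*
$$\widehat f(P,T)\le C\,n^{1-1/k}.$$
*For every $\varepsilon>0$, at most $(C/\varepsilon)^k$ of its inner angles are $\varepsilon$ or larger.*

*Proof.* Since $d\le2k$, we have $g(T)\le C^k$. Hölder's inequality gives $\widehat f(P,T)\le n^{1-1/k}g(T)^{1/k}$. For the second claim, each angle of size at least $\varepsilon$ contributes at least $\varepsilon^k$ to $g(T)$. □

In terms of the original objective, the total turning angle of $T$ is at least $n\pi-Cn^{1-1/k}$, whereas no tour exceeds $n\pi$. So in every fixed dimension the approximation ratio of Algorithm 1 tends to $1$ as $n\to\infty$. Serdyukov [14] proved an analogous statement for longest Euclidean tours by linking nearly parallel edges of a longest matching. For angles, parallel edges are not enough, because the linking edges must have nearly the same direction as well. This is what Lemma 3 provides.

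## 3 Lower bounds

We show that the order of growth in Corollary 7 is attained, first in the worst case and then for random instances.

### 3.1 Worst-case instances

**Theorem 8.** *For all $d\ge2$ and $n\ge3$ there is a set of $n$ points in $\mathbb{R}^d$ in which $\widehat\alpha_{pqr}\ge\frac12n^{-1/k}$ for all distinct $p,q,r$. Consequently,*
$$\tfrac12\,n^{\frac{d-2}{d-1}}\ \le\ \sup_{P\subset\mathbb{R}^d,\ |P|=n}\ \min_T\widehat f(P,T)\ \le\ C\,n^{\frac{d-2}{d-1}} .$$

*Proof.* Let $\delta:=n^{-1/k}$. Fewer than $n$ balls of radius $\delta$ have too little volume to cover the unit ball of $\mathbb{R}^k$. So we can successively choose $n$ points in this ball with pairwise distances at least $\delta$. Lift them to the unit sphere of $\mathbb{R}^d$ by $y\mapsto(y,\sqrt{1-\|y\|^2})$, which does not decrease distances.

Any three lifted points $p,q,r$ lie on a circle of some radius $R\le1$. By the law of sines,
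$$\widehat\alpha_{pqr}\ge\sin\widehat\alpha_{pqr}=\frac{\|p-r\|}{2R}\ge\frac\delta2 .$$
Summing over a tour gives the lower bound. The upper bound is Corollary 7. □

For $0<s<k$, the $s$-th powers of the inner angles of any tour through these sets sum to at least $2^{-s}n^{1-s/k}$, which is unbounded in $n$. Hence the exponent $d-1$ in Theorem 6 is the smallest possible. Taking $n=\lfloor(2\varepsilon)^{-k}\rfloor$ for small $\varepsilon$ shows that the count in Corollary 7 is also tight up to the value of $C$.

### 3.2 Random instances

**Theorem 9.** *Fix $d\ge3$ and a probability distribution on $\mathbb{R}^d$ with bounded density and bounded support. There is a constant $\gamma>0$ such that $n$ independent points from this distribution satisfy*
$$\min_T\widehat f(P,T)\ge\gamma\,n^{1-1/k}$$
*with probability at least $1-n^{5/2}e^{1-n/2}$.*

*Proof.* Let $M$ bound the density, let $D$ be the diameter of the support, and let $\omega_k$ be the volume of the unit ball of $\mathbb{R}^k$. Fix distinct points $p,q$ of the support and let $X$ be a random point. If $\widehat\alpha_{pqX}\le t$, then $X$ lies in the cylinder with center $q$, axis $pq$, length $2D$ and radius $Dt$. Thus
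$$\Pr[\widehat\alpha_{pqX}\le t]\le Kt^k,\qquad K:=2M\omega_kD^d .$$
With $\lambda:=(K\,k!\,n)^{1/k}$ we get
$$\mathbb{E}\,e^{-\lambda\widehat\alpha_{pqX}}=\int_0^\infty\lambda e^{-\lambda t}\Pr[\widehat\alpha_{pqX}\le t]\,dt\le\frac{K\,k!}{\lambda^k}=\frac1n . \tag{5}$$

Fix an order of the indices of the $n$ random points, and let $S$ be the sum of the $n-2$ inner angles of the corresponding path. Exposing the points in this order and applying (5) repeatedly gives $\mathbb{E}\,e^{-\lambda S}\le n^{2-n}$. By Markov's inequality,
$$\Pr[S\le n/(2\lambda)]\le e^{n/2}n^{2-n}.$$
There are $n!\le n^{n+1/2}e^{1-n}$ orders. The union bound proves the claim with $\gamma=\frac12(K\,k!)^{-1/k}$. □

On these instances Algorithm 1 therefore approximates even the reverse objective value within a constant factor with high probability. This includes uniform points in a cube, the continuous higher-dimensional analogue of the planar benchmark instances in [2].

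## 4 Acute tours: $n$ is even

The tour of Theorem 6 may have a bounded number of large angles. In this section we remove them. We first refine the partition so that all alternating paths are acute, and then attach all other points to the largest part.

### 4.1 Bundles and detours

A *bundle* is a separated pair in which every alternating path is acute.

**Lemma 10.** *If $n$ is even, then $P$ can be partitioned into at most $102^d$ bundles.*

*Proof.* By Lemma 2 it suffices to split a separated pair $(A,B)$, say with $c=0$, into at most $6^d$ bundles. Among the unit vectors $b/\|b\|$, $b\in B$, choose a maximal subset with pairwise distances greater than $2/5$. By (3) it has at most $6^d$ elements. Partition $B$ by assigning each $b$ to a chosen vector within distance $2/5$ of $b/\|b\|$. Partition $A$ arbitrarily into classes of the same sizes.

Two vectors $b,b'$ in one class enclose an angle of at most $4\arcsin\frac15$. By (2), the angle between $b-a$ and $b$ is at most $\arcsin\frac13$ for all $a\in A$. Within one of the new pairs, any two vectors $b-a$ and $b'-a'$ therefore enclose an angle of at most
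$$4\arcsin\tfrac15+2\arcsin\tfrac13<1.49<\tfrac\pi2 .$$
Every inner angle of an alternating path is an angle of this form. □

We need two elementary facts. The first underlies the farthest-neighbor construction of acute paths in [10], and the second goes back to Rankin [12].

**(F1)** *If $p,q,r$ are distinct and $\|p-r\|\le\|p-q\|$, then $\widehat\alpha_{pqr}<\pi/2$.*

Indeed, $2(p-q)\cdot(r-q)=\|p-q\|^2+\|r-q\|^2-\|p-r\|^2>0$.

**(F2)** *Among any $2d+1$ nonzero vectors in $\mathbb{R}^d$, two have a positive scalar product.*

To see this, take nonzero vectors with pairwise nonpositive products and project them onto the orthogonal complement of one of them. At most two of them vanish, and the remaining products stay nonpositive. By induction there are at most $2d$ vectors.

Let $(A,B)$ be a bundle. A *detour* for $(A,B)$ is an acute path with an odd number of vertices, at least three, whose first and last edges join $A$ to $B$ and whose two ends lie on the same side. A detour can take the place of a single point of that side in an alternating path, and all angles remain acute.

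**Lemma 11.** *Let $(A,B)$ be a bundle, and let $A_0\subseteq A$ and $B_0\subseteq B$ have at least $12d+2$ points each.*

*(i) Let $(A',B')$ be a bundle of size at least five that is disjoint from $A\cup B$. Then there is a detour $Q$ consisting of two points of $A_0$, two points of $B_0$ and all but one point of $A'\cup B'$, with $g(Q)\le3\cdot227^k+8\pi^k$.*

*(ii) For every $x\notin A\cup B$ there is a detour consisting of $x$, two points of $A_0$ and two points of $B_0$.*

*(iii) There is a detour with ends in $B$ that consists of three points of $A_0$ and two points of $B_0$. The same holds with the sides exchanged.*

*Proof.* (i) Choose five disjoint edges $e_1,\dots,e_5$ between $A_0$ and $B_0$, and five disjoint edges $e'_1,\dots,e'_5$ between $A'$ and $B'$. Write $e_i=p_iq_i$ and $e_i'=r_is_i$ so that $\|q_i-r_i\|$ is the largest of the four distances between an end of $e_i$ and an end of $e'_i$. By (F1), the path $(p_i,q_i,r_i,s_i)$ is acute.

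There are four possibilities for the sides containing $q_i$ and $r_i$, so two indices, say $1$ and $2$, give the same one. Then $p_1,p_2$ lie on the same side of $(A,B)$, and $s_1,s_2$ lie on the same side of $(A',B')$.

Remove the ends of $e'_1$ and $e'_2$ from $(A',B')$ and apply Lemma 5 to the rest. From the resulting path delete the end that lies on the side of $s_1$. This leaves an alternating path $W$ with an odd number of vertices and with both ends on the side opposite to $s_1$. Put
$$Q:=(p_1,q_1,r_1,s_1,W,s_2,r_2,q_2,p_2).$$
The part from $r_1$ to $r_2$ alternates in the bundle $(A',B')$, so $Q$ is acute. Hence $Q$ is a detour. All but eight of its inner angles are inner angles of $W$, which gives the bound on $g(Q)$.

(ii) Choose $4d+1$ disjoint edges $p_iq_i$ between $A_0$ and $B_0$, labeled so that $\|x-p_i\|\le\|x-q_i\|$. By (F1), each path $(p_i,q_i,x)$ is acute. At least $2d+1$ of the points $q_i$ lie on the same side. By (F2), two of these satisfy $\widehat\alpha_{q_ixq_j}<\pi/2$. Then $(p_i,q_i,x,q_j,p_j)$ is a detour.

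(iii) Take three points of $B_0$ and a set $S\subseteq A_0$ with $|S|=12d+2$. Each of the three points orders $S$ by increasing distance, with ties broken arbitrarily. On every two-element subset of $S$, two of the three orders agree. So the orders of some two points $b,b'$ agree on at least $|S|(|S|-1)/6$ such subsets.

It follows that some $x\in S$ precedes at least $(|S|-1)/6>2d$ points in both orders. By (F2), two of these points, $a$ and $a'$, satisfy $\widehat\alpha_{axa'}<\pi/2$. Since $\|b-x\|\le\|b-a\|$ and $\|b'-x\|\le\|b'-a'\|$, (F1) shows that $(b,a,x,a',b')$ is a detour. The argument is symmetric in the two sides. □

### 4.2 Assembling the tour

**Theorem 12.** *Let $d\ge2$, and let $n$ be even with $n\ge102^{2d+1}$. Then every set of $n$ points in $\mathbb{R}^d$ has an acute tour $T$ with*
$$\sum_{q\in P}\big(\widehat\alpha^T_q\big)^{d-1}\le24000^d .$$

*Proof.* Put $N:=102^d$ and partition $P$ as in Lemma 10. Let $(A,B)$ be a largest bundle. Its size is at least $n/(2N)\ge51N$.

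We construct pairwise disjoint detours for $(A,B)$. A point of $A\cup B$ is *free* if it lies in none of the detours constructed so far. Lemma 11 is always applied with $A_0$ and $B_0$ being the free points of the two sides.

*Covering the other bundles.* For each other bundle of size at least five, we use one detour of type (i), and one of type (ii) for the point left over. For each bundle of size at most four, we use a detour of type (ii) for each of its points. This covers $P\setminus(A\cup B)$ by at most $8N$ detours.

*Balancing the sides.* Call the detours and the free points *pieces*, and assign each detour to the side containing its ends. Let $\Delta$ be the number of pieces on side $A$ minus the number on side $B$. Every detour so far has used two points of each side, so $|\Delta|\le8N$.

The pieces partition $P$, each has an odd number of vertices, and $n$ is even. Hence the number of pieces is even, and so is $\Delta$. If $\Delta>0$, a detour of type (iii) replaces three pieces on side $A$ and two on side $B$ by one on side $B$. This lowers $\Delta$ by two. The case $\Delta<0$ is symmetric. After at most $4N$ such steps we have $\Delta=0$.

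In total there are at most $12N$ detours, and they use at most $2\cdot8N+3\cdot4N=28N$ points of each side. So each side always has at least $23N\ge12d+2$ free points, which justifies all applications of Lemma 11.

*Closing the tour.* To one end of each detour attach a free point of the opposite side, using distinct points for distinct detours. This gives paths with one end in $A$ and one in $B$. Since $\Delta=0$, the two sides have equally many unused free points left, and this number is at least $11N$. Lemma 5 gives an alternating path through these points.

Orient all these paths from $A$ to $B$ and concatenate them cyclically to form a tour $T$. Every vertex of $T$ is an inner vertex of a detour, or both of its tour edges join $A$ to $B$. In either case its inner angle is acute.

The last path and the at most $N-1$ detours of type (i) each contribute one term $3\cdot227^k$ to the bound for $g(T)$. Apart from these terms, each detour with its attached point accounts for at most eleven angles, and the ends of the last path account for two. Therefore
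$$g(T)\le3N\cdot227^k+(132N+2)\pi^k\le137N\cdot227^k\le(102\cdot227)^d\le24000^d .\qquad\square$$

The conclusions of Corollary 7 hold for this acute tour as well, with $24000^2$ in place of $C$.

**Remark 13.** *The parity assumption is necessary, since every tour through an odd number of collinear points has an inner angle $\pi$. The threshold for $n$ must grow with $d$: for $4\le n\le d+2$, take the $n-1$ vertices of a regular simplex together with its center, where every tour has an obtuse angle. Finally, as in the plane, $\pi/2$ cannot be replaced by a smaller constant. If $n-1$ points lie on a short segment and one point is far away in a perpendicular direction, then the inner angles at the two neighbors of that point are close to $\pi/2$.*

## 5 Conclusions

The bounded angle sum of the planar MaxAngle TSP is the case $d=2$ of a general statement: every finite set of at least three points in $\mathbb{R}^d$ has a tour in which the $(d-1)$-th powers of the inner angles have a sum bounded in terms of $d$ alone. This determines the worst-case optimal reverse objective value up to an absolute constant factor. For fixed $d\ge3$ it also gives the order of that value for random points with a bounded density of bounded support. If $n$ is even and large enough in terms of $d$, the tour can be chosen to be acute.

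Our constants are large, and it would be interesting to know the best constant in Theorem 6 for $d=3$. For random instances we do not know whether $\min_T\widehat f(P,T)/n^{1-1/k}$ converges. The number of points from which on all even sets in $\mathbb{R}^d$ have acute tours is at least linear and at most exponential in $d$, and its true growth remains open.

## References

[1] A. Aggarwal, D. Coppersmith, S. Khanna, R. Motwani, and B. Schieber. The angular-metric traveling salesman problem. *SIAM Journal on Computing*, 29(3):697–711, 2000.

[2] O. Aichholzer, A. Fischer, F. Fischer, J. F. Meier, U. Pferschy, A. Pilz, and R. Staněk. Minimization and maximization versions of the quadratic travelling salesman problem. *Optimization*, 66(4):521–546, 2017. Statement numbers refer to Preprint 2016-1, Institut für Numerische und Angewandte Mathematik, Universität Göttingen.

[3] E. M. Arkin, Y.-J. Chiang, J. S. B. Mitchell, S. S. Skiena, and T.-C. Yang. On the maximum scatter traveling salesperson problem. *SIAM Journal on Computing*, 29(2):515–544, 1999.

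[4] J. Balogh, F. C. Clemen, and A. Dumitrescu. On a traveling salesman problem for points in the unit cube, 2024. Available as `arXiv:2310.02839`.

[5] A. Biniaz. Acute tours in the plane. In *38th International Symposium on Computational Geometry (SoCG 2022)*, volume 224 of *LIPIcs*, pages 16:1–16:8, 2022.

[6] B. Bollobás and A. Meir. A travelling salesman problem in the $k$-dimensional unit cube. *Operations Research Letters*, 11(1):19–21, 1992.

[7] L. A. Caffarelli, M. Feldman, and R. J. McCann. Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs. *Journal of the American Mathematical Society*, 15(1):1–26, 2002.

[8] G. A. Dirac. Some theorems on abstract graphs. *Proceedings of the London Mathematical Society (3)*, 2:69–81, 1952.

[9] A. Dumitrescu, J. Pach, and G. Tóth. Drawing Hamiltonian cycles with no large angles. *Electronic Journal of Combinatorics*, 19(2):P31, 2012.

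[10] S. P. Fekete and G. J. Woeginger. Angle-restricted tours in the plane. *Computational Geometry*, 8(4):195–218, 1997.

[11] A. Gordeev. Bollobás-Meir TSP conjecture holds asymptotically, 2026. Available as `arXiv:2603.22010`.

[12] R. A. Rankin. The closest packing of spherical caps in $n$ dimensions. *Proceedings of the Glasgow Mathematical Association*, 2:139–144, 1955.

[13] M. Sekanina. On an ordering of the set of vertices of a connected graph. *Publications of the Faculty of Science, University of Brno*, 412:137–142, 1960.

[14] A. I. Serdyukov. An asymptotically exact algorithm for the traveling salesman problem for a maximum in Euclidean space (in Russian). *Upravlyaemye Sistemy*, 27:79–87, 1987.

[15] R. Staněk and R. Arustamyan. A new $O(n\log n)$ approach for the Euclidean maximum weight matching problem, 2026. Available as `arXiv:2609.07501`.

[16] K. R. Varadarajan. A divide-and-conquer algorithm for min-cost perfect matching in the plane. In *Proceedings of the 39th Annual Symposium on Foundations of Computer Science*, 1998.
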